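# Telling JR from EJR+ Is W[3]-Hard in the Committee Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a given approval election have a committee that satisfies JR but violates EJR+? Boehmer, Glessen, and Peters (2025) state that this problem is NP-complete, and W[1]-hard in the committee size $k$. We prove that it is W[3]-hard. More precisely, it is FPT-equivalent to weighted satisfiability for conjunctions of depth-two threshold circuits with unary weights. The same equivalence holds for extending two given candidates to a JR or EJR+ committee, and for finding two such committees that differ in at least three seats. If ballots have size at most a fixed $d\ge2$, the first problem becomes W[1]-complete. We also improve the known algorithms for elections with a small number $n$ of voters. In particular, we count JR committees in time $2^n$ times a polynomial, and show that the base $2$ is optimal under the Strong Exponential Time Hypothesis for randomized algorithms.

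## 1 Introduction

A proportionality axiom divides the committees of an election into acceptable and unacceptable ones. For approval ballots, justified representation (JR; Aziz et al., 2017) and its strengthening EJR+ (Brill and Peters, 2023) are especially convenient. For both, an acceptable committee can be found, and a proposed one checked, in polynomial time.

Questions about the whole set of acceptable committees are harder. Boehmer, Glessen, and Peters (2025) ask whether the two axioms differ on a given election, how far apart proportional committees can be, which candidates they can contain, and how many there are. Their hardness results for the committee size $k$ stop at the first level of the W-hierarchy. Their running times for $n$ voters are at least doubly exponential in $n$.

Our *first question* is how hard these problems really are when $k$ is the parameter. JR depends only on which voters have a representative, so one might expect it to behave like Hitting Set, which is W[2]-complete. We show that it can simulate two full layers of threshold gates. Our *second question* is how much easier the problems become with short ballots or few voters.

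### 1.1 Our Contributions

Our main result, Theorem 3.1, shows that deciding whether JR and EJR+ differ is FPT-equivalent to a circuit problem that we call Threshold-Sat. It is therefore W[3]-hard, and lies outside W[2] unless W[2] = W[3]. The hardness persists when EJR+ is replaced by PJR, EJR, or core stability.

The table summarizes our results. Complexity classes refer to the parameter $k$, and polynomial factors are omitted. Problems marked ∗ are FPT-equivalent to Threshold-Sat, and hence to one another.

| Problem | Boehmer et al. (2025) | This paper |
|---|---|---|
| JR-not-EJR+ | W[1]-hard | W[3]-hard ∗ |
| … with ballots of size at most a fixed $d\ge2$ | not studied | W[1]-complete |
| … with $n$ voters | ILP with $2^{O(n)}$ variables | time $\min\{(k+1)^n,2^{O(n^2\log n)}\}$; no $2^{o(n\log n)}$ under ETH |
| Two JR or two EJR+ committees at distance at least $k'$ | W[1]-hard for $k'\ge2$ | W[2]-hard for $k'=2$; W[3]-hard ∗ for $k'\ge3$ |
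| Extending two candidates to a JR or EJR+ committee | W[1]-hard | W[3]-hard ∗ |
| Counting JR committees | time $2^{2^n}$ | time $2^n$; no $(2-\varepsilon)^n$ under SETH |

We also show that it is W[3]-hard to estimate the share of proportional committees containing a given candidate within any fixed additive error below $1/2$. Section 3 states the results, and the appendix contains all proofs.

### 1.2 Related Work

The closest work is that of Boehmer et al. (2025), whose problem definitions we use. The reduction printed for their Theorem 3.1 starts from Multicolor Independent Set with three vertices per color. The one for their Theorem 3.3 starts from Exact Cover on $3k$ elements. Both starting problems are fixed-parameter tractable in the relevant parameter, so these reductions do not by themselves give the stated W[1]-hardness. Our theorems confirm both statements without relying on them.

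Bredereck et al. (2019) proved that counting JR committees is #W[1]-hard. We borrow from their work, and from Boehmer et al., the use of unrepresented voters to bring a candidate close to the quota. The device of repeating a gadget $k-1$ times also appears in Boehmer et al. For other proportionality problems, Tao, Zhang, and Zhou (2025) prove W[2]-hardness of maximizing the EJR degree. Neoh and Teh (2026) prove W[1]-hardness of placing a given candidate in a Droop core+ committee.

Few natural problems have been placed as high as W[3]. One example is the detection of inclusion dependencies in databases (Bläsius et al., 2016). Fellows et al. (2010) study weighted satisfiability with majority gates. Approximating lower gates by small-weight sums beneath a majority gate is an idea familiar from Goldmann, Håstad, and Razborov (1992). Our lower bound for fixed $k$ uses the variable grouping of Pătraşcu and Williams (2010), and our counting algorithm uses inclusion–exclusion in the style of Björklund, Husfeldt, and Koivisto (2009).

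## 2 Preliminaries

**Model and Notation.** Write $[t]=\{1,\dots,t\}$. An election consists of voters $N=[n]$, a set $C$ of $m$ candidates, ballots $A_i\subseteq C$, and a positive integer $k\le m$. A *committee* is a $k$-element subset of $C$. The approvers of $c$ form the set $N_c$. A committee $W$ *covers* voter $i$ if $A_i\cap W\ne\emptyset$. The *distance* of two committees is $|W_1\setminus W_2|$.

**Proportionality Axioms.** A committee $W$

- satisfies *JR* if every candidate has fewer than $n/k$ uncovered approvers;
- satisfies *EJR+* if, for all $c\notin W$ and $\ell\in[k]$, fewer than $\ell n/k$ voters $i\in N_c$ have $|A_i\cap W|<\ell$;
- satisfies *PJR* (Sánchez-Fernández et al., 2017) if, for all $\ell\in[k]$, every set $S$ of at least $\ell n/k$ voters with $|\bigcap_{i\in S}A_i|\ge\ell$ has $|W\cap\bigcup_{i\in S}A_i|\ge\ell$;
- is *core stable* if, for every nonempty $T\subseteq C$, fewer than $|T|n/k$ voters have $|A_i\cap T|>|A_i\cap W|$.

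EJR+ and core stability each imply PJR, which implies JR. Every election has an EJR+ committee (Brill and Peters, 2023). For $\mathcal A\in\{\text{JR},\text{EJR+}\}$, the *$\mathcal A$-prevalence* of a candidate is the fraction of $\mathcal A$-committees that contain it.

**Parameterized Complexity.** Two problems are *FPT-equivalent* if each has a parameterized many-one reduction to the other. *Weighted satisfiability* asks for a satisfying assignment with exactly $h$ true variables, with parameter $h$. It is W[3]-complete for conjunctions of disjunctions of conjunctions of literals (Downey and Fellows, 1995). For arbitrary Boolean formulas, it defines W[SAT]. Hitting Set, parameterized by the solution size, is W[2]-complete.

The Exponential Time Hypothesis (ETH) excludes $2^{o(v)}$-time algorithms for 3-SAT with $v$ variables. Its strong form (SETH) excludes $(2-\varepsilon)^v\operatorname{poly}$-time algorithms for CNF-SAT. Throughout, SETH refers to the version that also excludes randomized algorithms.

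**Threshold Circuits.** A *threshold gate* has a list of inputs and an integer $\theta$. It is true if at least $\theta$ entries of the list are true. Entries may repeat, which amounts to unary weights. We consider circuits that are conjunctions of threshold gates (*upper gates*) whose inputs are threshold gates over literals (*lower gates*). The *size* of a circuit counts its variables, gates, and wires.

> **Threshold-Sat**
> **Input:** A circuit of this form and a parameter $h$.
> **Question:** Does some assignment with exactly $h$ true variables satisfy the circuit?

Threshold-Sat is W[3]-hard, because conjunctions and disjunctions are threshold gates. It lies in W[SAT], because threshold functions have efficiently constructible formulas of polynomial size (see Wegener, 1987).

## 3 Algorithmic Analysis

### 3.1 Separating Proportionality Axioms

For an axiom $\mathcal A$, we consider the following problem.

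> **JR-not-$\mathcal A$**
> **Input:** An election.
> **Question:** Does some JR committee violate $\mathcal A$?

**Theorem 3.1.** *Parameterized by $k$, JR-not-EJR+ is FPT-equivalent to Threshold-Sat. In particular, it is W[3]-hard and lies in W[SAT]. Moreover, JR-not-$\mathcal A$ is W[3]-hard for every axiom $\mathcal A$ that implies PJR and is satisfied by all core stable EJR+ committees.*

The difficulty is that JR only places upper bounds on numbers of uncovered voters. Suppose that a committee must contain one candidate from each of $k$ classes. The indicator that a voter is uncovered is then a product of $k$ indicators, one per class, which we call a *box*. The complement of a box is a sum of $k$ boxes, so JR can enforce inequalities with coefficients of either sign. A Fourier expansion then approximates each lower gate by a signed sum of boxes. This costs a factor of $(\log L)^{O(k)}$ for a circuit of size $L$, which a parameterized reduction can afford.

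Exhaustive search solves the problem in time $m^{k+1}n^{O(1)}$ for fixed $k$. Our construction preserves the parameter exactly, and so shows that this exponent is nearly optimal.

**Theorem 3.2.** *Assume SETH. For every fixed $k\ge4$ and $\varepsilon>0$, JR-not-EJR+ cannot be solved in time $m^{k-\varepsilon}n^{O(1)}$.*

Unless W[1] = W[3], the hardness in Theorem 3.1 requires long ballots.

**Theorem 3.3.** *Restrict JR-not-EJR+ to ballots of size at most $d$. For $d=1$, the answer is always no. For every fixed $d\ge2$, the problem is NP-complete, and W[1]-complete when parameterized by $k$.*

For few voters, we obtain the following bounds.

**Theorem 3.4.** *JR-not-EJR+ can be solved in time $\min\{(k+1)^n,\,2^{O(n^2\log n)}\}\cdot\operatorname{poly}(n,m)$. Under ETH, it cannot be solved in time $2^{o(n\log n)}m^{O(1)}$, even when $m$ is polynomially bounded in $n$ and every committee satisfies JR.*

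Thus, under ETH, the optimal dependence on $n$ is $2^{\Theta(n\log n)}$ when $k$ is polynomially bounded in $n$. For larger $k$, our two bounds do not match.

### 3.2 Distant Proportional Committees

> **$\mathcal A$-Diff-Committees**
> **Input:** An election and an integer $k'\le k$.
> **Question:** Do two $\mathcal A$-committees have distance at least $k'$?

**Theorem 3.5.** *Let $\mathcal A$ be JR or EJR+, and take $k$ as the parameter. For every fixed $k'\ge3$, $\mathcal A$-Diff-Committees is FPT-equivalent to Threshold-Sat. For $k'=2$, it is W[2]-hard.*

The reduction produces a large gap. Either there are two disjoint proportional committees, or all proportional committees share the same $k-2$ members.

### 3.3 Prescribed Candidates

> **$p$-Candidates-$\mathcal A$**
> **Input:** An election and a set $C'$ of $p$ candidates.
> **Question:** Does some $\mathcal A$-committee contain $C'$?

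**Theorem 3.6.** *Let $\mathcal A$ be JR or EJR+. For every fixed $p\ge2$, $p$-Candidates-$\mathcal A$, parameterized by $k$, is FPT-equivalent to Threshold-Sat.*

### 3.4 Counting Proportional Committees

Boehmer et al. estimate the JR-prevalence by sampling. Their running time grows with the inverse of the fraction of committees that satisfy JR. The next theorem shows that this factor cannot be removed unless NP ⊆ BPP.

**Theorem 3.7.** *Let $\mathcal A$ be JR or EJR+, and fix $0<\varepsilon<1/2$. Each of the following tasks is NP-hard, and W[3]-hard when parameterized by $k$:*

1. *estimating the $\mathcal A$-prevalence of a given candidate with additive error at most $1/2-\varepsilon$;*
2. *computing a number between $J$ and $m^{(1-\varepsilon)k}J$, where $J$ is the number of $\mathcal A$-committees.*

A factor of $m^k$ is trivially achievable in the second task, since $1\le J\le m^k$. With few voters, on the other hand, exact counting is much faster than previously known.

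**Theorem 3.8.** *The number of JR committees containing a given set $C'$, possibly empty, can be computed in time $2^n\operatorname{poly}(n,m)$. Under SETH, with $k$ unrestricted, JR committees cannot be counted in time $(2-\varepsilon)^n\operatorname{poly}(n,m)$ for any $\varepsilon>0$.*

The algorithm also solves $p$-Candidates-JR and computes JR-prevalences exactly.

## 4 Conclusion

With the committee size as the parameter, three questions turn out to be equivalent: whether JR and EJR+ differ, whether two candidates fit into a proportional committee, and whether two proportional committees differ in at least three seats. All three are W[3]-hard and lie in W[SAT]. We do not determine whether they belong to W[$t$] for some finite $t$. By our results, this is now purely a question about threshold circuits. We also do not address the question of Boehmer et al. on counting EJR+ committees with few voters.

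## References

- H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare* 48, 2017.
- A. Björklund, T. Husfeldt, M. Koivisto. Set partitioning via inclusion-exclusion. *SIAM J. Comput.* 39, 2009.
- T. Bläsius, T. Friedrich, M. Schirneck. The parameterized complexity of dependency detection in relational databases. *IPEC*, 2016.
- N. Boehmer, L. Glessen, J. Peters. Understanding the impact of proportionality in approval-based multiwinner elections. arXiv preprint, November 2025.
- R. Bredereck, P. Faliszewski, A. Kaczmarczyk, R. Niedermeier. An experimental view on committees providing justified representation. *IJCAI*, 2019.
- M. Brill, J. Peters. Robust and verifiable proportionality axioms for multiwinner voting. *EC*, 2023.
- Y. Chen, J. Flum, M. Grohe. Machine-based methods in parameterized complexity theory. *Theor. Comput. Sci.* 339, 2005.
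- M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, M. Wahlström. On problems as hard as CNF-SAT. *ACM Trans. Algorithms* 12, 2016.
- R. Downey, M. Fellows. Fixed-parameter tractability and completeness I: Basic results. *SIAM J. Comput.* 24, 1995.
- F. Eisenbrand, R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Trans. Algorithms* 16, 2020.
- M. Fellows, J. Flum, D. Hermelin, M. Müller, F. Rosamond. W-hierarchies defined by symmetric gates. *Theory Comput. Syst.* 46, 2010.
- R. Ganian, F. Klute, S. Ordyniak. On structural parameterizations of the bounded-degree vertex deletion problem. *Algorithmica* 83, 2021.
- M. Goldmann, J. Håstad, A. Razborov. Majority gates vs. general weighted threshold gates. *Comput. Complexity* 2, 1992.
- D. Knop, M. Pilipczuk, M. Wrochna. Tight complexity lower bounds for integer linear programming with few constraints. *ACM Trans. Comput. Theory* 12, 2020. arXiv:1811.01296.
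- T. Y. Neoh, N. Teh. On the complexity of the Droop core+ and local search proportional approval voting. arXiv:2612.20810, 2026.
- M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.
- L. Sánchez-Fernández, E. Elkind, M. Lackner, N. Fernández, J. Fisteus, P. Basanta Val, P. Skowron. Proportional justified representation. *AAAI*, 2017.
- B. Tao, C. Zhang, H. Zhou. The degree of (extended) justified representation and its optimization. arXiv:2412.19933, 2025.
- I. Wegener. *The Complexity of Boolean Functions.* Wiley–Teubner, 1987.

## A Translating Between Circuits and Elections

### A.1 Coverage Systems

A *coverage system with $h$ colors* has a ground set $X$, partitioned into *colors* $X_1,\dots,X_h$ of size at least two, and a list of *constraints*. A constraint is a pair $(\mathcal B,\beta)$, where $\mathcal B$ is a list of subsets of $X$, with repetitions allowed, and $\beta$ is an integer with $0\le\beta<|\mathcal B|$. A set $Y\subseteq X$ *satisfies* the constraint if it is disjoint from at most $\beta$ entries of $\mathcal B$.

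We require that the first constraint has $\beta=0$ and lists at least the sets $X_1,\dots,X_h$. A *solution* is an $h$-element set satisfying all constraints. It therefore contains exactly one element of each color. We write $R$ for the total length of the lists $\mathcal B$.

**Observation A.1.** *Deciding whether a coverage system with a single constraint has a solution is NP-hard, and W[2]-hard in $h$.*

*Proof.* Take a Hitting Set instance with universe $U$, where $|U|\ge2$, and budget $h$. Put $X_j=\{j\}\times U$. Use one constraint with $\beta=0$ that lists all colors and, for each set $B$ to be hit, the set $[h]\times B$. A solution exists exactly if some hitting set has size at most $h$. ∎

**Lemma A.2.** *Consider a Threshold-Sat instance of size $L$ with $M$ variables and $2\le h\le M$. In time $h^{O(h)}L^{O(1)}$, one can construct a coverage system with $h$ colors whose solutions are in bijection with the satisfying assignments that have $h$ true variables.*

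*Proof.* Let $X_j=\{j\}\times[M]$, and start with the constraint $((X_1,\dots,X_h),0)$. Identify a set containing one element of each color with a tuple $x\in[M]^h$. A *box* is a function
$$b(x)=\prod_{j=1}^h\mathbf 1[x_j\in I_j],\qquad I_1,\dots,I_h\subseteq[M].$$

*Step 1: Signed sums of boxes.* We show that an inequality $\sum_s w_sb_s(x)\le\gamma$, with boxes $b_s$ and integers $w_s,\gamma$, can be expressed by a constraint with at most $\max\{1,h\sum_s|w_s|\}$ sets.

Write $p_j=\mathbf 1[x_j\in I_j]$. Telescoping gives
$$-p_1\cdots p_h=-1+\sum_{j=1}^h p_1\cdots p_{j-1}(1-p_j),$$
and each summand is a box. Apply this identity to the terms with negative coefficients, move the constants to the right, and replace coefficients by repetitions. The inequality now says that a sum of at most $h\sum_s|w_s|$ boxes is at most some integer $\beta$.

A box equals $1$ exactly if the chosen set is disjoint from $\{(j,v):j\in[h],\,v\notin I_j\}$. Listing these sets gives the constraint. If $\beta<0$, we use the unsatisfiable constraint $((\emptyset),0)$ instead. If $\beta$ is at least the number of boxes, no constraint is needed.

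*Step 2: Ordering.* For each $j<h$, use Step 1 to impose
$$\sum_{v\in[M]}\mathbf 1[x_j=v]\,\mathbf 1[x_{j+1}\le v]\le0 .$$
These constraints say that $x_1<\dots<x_h$. Such tuples correspond bijectively to assignments with $h$ true variables. From now on, $x$ is such a tuple.

*Step 3: Expanding the lower gates.* Let $P=L+1$ and $\omega=e^{2\pi\mathrm i/P}$. Consider a lower gate with threshold $\theta'$. Let $\nu$ be the number of negative literals in its input list. For a variable $v$, let $a(v)$ be its number of positive occurrences in this list minus its number of negative occurrences. The number of true inputs is $\nu+\sum_j a(x_j)$, and it lies in $\{0,\dots,P-1\}$. Hence the value of the gate is
$$\frac1P\sum_{\substack{0\le s<P\\ s\ge\theta'}}\ \sum_{t=0}^{P-1}\omega^{t(\nu-s)}\prod_{j=1}^h\omega^{t\,a(x_j)} .$$

Now fix an upper gate with threshold $\theta$, and let $Z(x)$ be its number of true inputs. Absorb $\omega^{t(\nu-s)}$ into the first factor and sum over the at most $L$ inputs. This writes $Z(x)$ as $1/P$ times a sum of at most $P^3$ products $\prod_j\varphi_j(x_j)$, where every value of every $\varphi_j$ has modulus $1$.

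*Step 4: Approximating by boxes.* Put $D=\lceil\log_2(32hP^2)\rceil$ and $\delta=2^{1-D}\le1/(16hP^2)$. In polynomial time, approximate the real and imaginary parts of each $\varphi_j(v)$ within $2^{-D}$ by multiples of $2^{-D}$ in $[-1,1]$. The resulting functions satisfy $|\tilde\varphi_j(v)-\varphi_j(v)|\le\delta$. Each product changes by at most $(1+\delta)^h-1\le2h\delta$. The expression for $Z$ therefore changes by at most $2h\delta P^2\le1/8$.

Split the real and imaginary parts into their positive and negative parts, and expand these in binary. This gives sets $I_{j,e,d}\subseteq[M]$ with
$$\tilde\varphi_j(v)=\sum_{e=0}^3\sum_{d=0}^D\mathrm i^{\,e}\,2^{-d}\,\mathbf 1[v\in I_{j,e,d}].$$
Multiply out all products and take real parts. We obtain a combination of at most
$$Q=P^3(4D+4)^h$$
boxes, with rational coefficients in $[-1,1]$, that is within $1/8$ of $Z$.

*Step 5: Rounding.* Multiply the coefficients by $8Q$ and round them to the nearest integers. The resulting combination $G$ has coefficients of absolute value at most $8Q$, and $|G(x)-8Q\,Z(x)|\le2Q$. Since $Z(x)$ is an integer,
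$$Z(x)\ge\theta\iff-G(x)\le4Q-8Q\theta .$$
By Step 1, the right-hand side is a constraint with at most $8hQ^2$ sets. Adding such a constraint for every upper gate gives the bijection.

Finally, $(D+1)^h\le h!\,e^{D+1}$ and $e^{D+1}=(hP)^{O(1)}$. Thus $Q\le h^{O(h)}L^{O(1)}$, and the time bound follows. ∎

### A.2 Blocks

Fix a coverage system and an integer $q\ge2R$. Let $\Psi$ be a nonempty list of constraints on $X$ with at most $R$ sets in total. A *$\Psi$-block* consists of:

- $q-1$ numbered *filling voters*;
- for each constraint $(\mathcal B,\beta)$ in $\Psi$, a candidate called its *guard*, approved by the first $q-1-\beta$ filling voters;
- for each such constraint and each entry $B$ of $\mathcal B$, a *test voter* who approves this guard and the elements of $B$.

The elements of $X$ are candidates, and the voters of a block have no further approvals. A block is *full* if $\Psi$ is the whole system.

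**Lemma A.3.** *Suppose that an election with $n/k=q$ contains a $\Psi$-block. Let $W$ be a committee that covers every voter outside the block who approves one of its guards. Then all guards of the block have fewer than $q$ uncovered approvers if and only if $W$ contains one of these guards or $W\cap X$ satisfies $\Psi$.*

*Proof.* Since $\beta\le R-1$, every guard is approved by the first $q-R$ filling voters. If a guard is elected, at most $(R-1)+R<q$ voters of the block are uncovered.

Otherwise, the guard of $(\mathcal B,\beta)$ has exactly $q-1-\beta+u$ uncovered approvers, where $u$ counts the entries of $\mathcal B$ disjoint from $W$. This number is below $q$ exactly if $u\le\beta$. ∎

To reach $n=kq$, we add *universal voters*, who approve all candidates. They approve $k$ members of every committee, so they never contribute to a violation of JR, EJR+, or core stability.

**Lemma A.4.** *Let $k\ge2$ and $q=kR$. Form an election with committee size $k$ from $k-1$ blocks that share only the candidates in $X$, any number of further candidates approved by no block voter, and universal voters up to $n=kq$. Then JR and EJR+ coincide. A committee $W$ satisfies them if and only if, for every block, $W$ contains one of its guards or $W\cap X$ satisfies its constraints.*

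*Proof.* The blocks have at most $(k-1)(q+R)<kq$ voters, so the election is well defined. Disregarding universal voters, a guard has fewer than $2q$ approvers, and every other candidate has at most $(k-1)R<q$. Thus only guards can witness a violation, and only for $\ell=1$. Now apply Lemma A.3. ∎

### A.3 Circuit Formulations

**Lemma A.5.** *Let $\mathcal A$ be JR or EJR+. With parameter $k$, the problems JR-not-EJR+, $\mathcal A$-Diff-Committees, and $p$-Candidates-$\mathcal A$ have parameterized reductions to Threshold-Sat.*

*Proof.* A literal can serve as a lower gate. The negation of a threshold gate is a threshold gate over the negated inputs, so both kinds of gates are closed under negation. The disjunction of a literal and an upper gate with threshold $\theta$ is again an upper gate: add $\max\{\theta,0\}$ copies of the literal to the inputs.

Introduce a variable $y_c$ for each candidate, and use two gates to require that exactly $k$ of them are true. The statement "voter $i$ approves fewer than $\ell$ members" is a lower gate. Let $V(c,\ell)$ be the upper gate saying that this statement holds for at least $\lceil\ell n/k\rceil$ voters in $N_c$. Then
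$$\text{JR}\iff\bigwedge_c\neg V(c,1),\qquad \text{EJR+}\iff\bigwedge_{c,\ell}\bigl(y_c\vee\neg V(c,\ell)\bigr).$$

For $p$-Candidates-$\mathcal A$, impose $\mathcal A$, require $y_c$ for each $c\in C'$, and set $h=k$.

For $\mathcal A$-Diff-Committees, impose $\mathcal A$ and the cardinality condition on two copies $y,y'$ of the variables. Add variables $z_c$ with gates $\neg z_c\vee y_c$ and $\neg z_c\vee\neg y'_c$, and set $h=2k+k'$.

For JR-not-EJR+, impose JR. Add variables $z_{c,\ell}$ with gates $\neg z_{c,\ell}\vee\neg y_c$ and $\neg z_{c,\ell}\vee V(c,\ell)$, and set $h=k+1$. Exactly one $z_{c,\ell}$ is then true, and it names a violation of EJR+. ∎

## B Deferred Proofs

In reductions from Threshold-Sat or from coverage systems, we may assume that $h$ exceeds any fixed constant, since the other instances can be solved in polynomial time. We may also assume that a circuit has at least $h$ variables.

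### B.1 Proofs for JR-not-EJR+

**Proof of Theorem 3.1.** Take a coverage system with $h\ge4$ colors. Set $k=h$ and $q=4R$. The election consists of:

- one full block, which has $5R-1$ voters;
- a set $S$ of $2q=8R$ voters who approve $X_1$, of whom a subset $S_0$ of $2R$ voters also approve all guards;
- universal voters up to $n=kq$.

There are $13R-1<4q\le kq$ non-universal voters. The candidates are the elements of $X$ and the guards.

*The JR committees.* Every JR committee meets $X_1$, because the $6R\ge q$ voters in $S\setminus S_0$ approve exactly $X_1$. If a committee meets $X_1$, then it covers $S$, and each element of $X$ has at most $R<q$ uncovered approvers. By Lemma A.3, the JR committees are therefore exactly

1. the solutions of the system, and
2. the committees containing both a guard and an element of $X_1$.

*Solutions violate PJR.* The $2q$ voters in $S$ have at least two candidates in common. Together, they approve only one member of a solution.

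*Committees of the second kind satisfy EJR+.* Only $\ell\ge2$ needs checking, and we disregard universal voters. A guard has fewer than $7R<2q$ approvers, and an element of $X\setminus X_1$ has at most $R$. An element of $X_1$ has at most $9R<3q$ approvers, so only $\ell=2$ is possible for it. The voters in $S_0$ approve at least two members, which leaves at most $7R<2q$ voters.

*Committees of the second kind are core stable.* Suppose that at least $|T|q$ voters strictly prefer a nonempty set $T$ to such a committee. Then $|T|\le k$, so none of these voters is universal. Hence $|T|\le3$. JR excludes $|T|=1$. Three cases remain.

- If $|T\cap X_1|\le1$, then no voter in $S\setminus S_0$ gains. Fewer than $7R<2q$ voters remain.
- If $|T|=2$ and $T\subseteq X_1$, then only test voters and voters in $S\setminus S_0$ can gain. There are $7R<2q$ of them.
- If $|T|=3$ and $|T\cap X_1|\ge2$, then $T$ contains at most one guard. The first $q-R$ filling voters do not gain, and fewer than $10R<3q$ voters remain.

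Each case gives a contradiction.

Consequently, for every axiom $\mathcal A$ as in the theorem, including EJR+, the JR committees violating $\mathcal A$ are exactly the solutions. Together with Lemma A.2, this reduces Threshold-Sat to JR-not-$\mathcal A$. Lemma A.5 gives the converse reduction for EJR+. ∎

**Proof of Theorem 3.2.** We may assume $\varepsilon<1$. Given a CNF formula with $v\ge k$ variables, split the variables into $k$ nonempty groups of size at most $\lceil v/k\rceil$. Let $X_j$ be the set of assignments to group $j$. Use one constraint with $\beta=0$. It lists the colors and, for each clause, the set of partial assignments that make one of its literals true. This system has a solution exactly if the formula is satisfiable.

The election from the preceding proof has $m\le k2^{\lceil v/k\rceil}+1$ candidates, and its number of voters is linear in the length of the formula. The supposed algorithm would thus decide satisfiability in time $2^{(1-\varepsilon/k)v}$ times a polynomial. ∎

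**Proof of Theorem 3.3.** If $d=1$, all approvers of an unelected candidate are uncovered. Under JR there are fewer than $n/k$ of them, so EJR+ holds. Now let $d\ge2$. Membership in NP is clear.

*Hardness.* In Multidimensional Relaxed Subset Sum, we are given vectors $w_x\in\mathbb N_0^r$ for $x\in X$, a target $t\in\mathbb N_0^r$, and an integer $h$, all in unary. The question is whether at most $h$ of the vectors have a sum that is at least $t$ in every coordinate. This problem is W[1]-hard in $r+h$ (Ganian, Klute, and Ordyniak, 2021). It is NP-hard because it contains Set Cover. We may assume $1\le h\le|X|$ and ask for exactly $h$ vectors.

Set
$$\sigma=|X|+2+\sum_jt_j+\sum_{x,j}w_{x,j},\qquad k=h+r+3,\qquad q=(r+3)\sigma+h-1 .$$
The candidates are the elements of $X$, a set $Z$ of $r+3$ new candidates, and $c^*,g_1,\dots,g_r$. The ballots are as follows.

- There are $\sigma$ ballots $\{z,c^*\}$ for each $z\in Z$, and one ballot $\{x,c^*\}$ for each $x\in X$. Ballots $\{c^*\}$ bring the number of approvers of $c^*$ to $2q$.
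- For each $j\in[r]$ and $x\in X$, there are $w_{x,j}$ ballots $\{x,g_j\}$. Ballots $\{g_j\}$ bring the number of approvers of $g_j$ to $q+t_j-1$.

This uses at most $(r+3)q$ voters. We reach $n=kq$ by adding voters who each approve one new candidate of their own.

Only $c^*$ and the $g_j$ can have $q$ or more approvers, and only $c^*$ has $2q$. Since ballots have size at most two, a JR committee violates EJR+ exactly if it omits $c^*$.

A committee omitting $c^*$ satisfies the JR condition at $c^*$ exactly if it covers at least $q+1=k+(r+3)(\sigma-1)$ approvers of $c^*$. With $a$ members from $Z$, it covers at most $k+a(\sigma-1)$ of them, with equality exactly if all other members lie in $X$. So the condition holds exactly for the committees $Z\cup Y$ with $Y\subseteq X$ and $|Y|=h$.

For such a committee, $g_j$ has $q+t_j-1-\sum_{x\in Y}w_{x,j}$ uncovered approvers. Thus JR holds exactly if $\sum_{x\in Y}w_x\ge t$.

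*Membership in W[1].* We use the characterization of Chen, Flum, and Grohe (2005). A problem is in W[1] if, for some computable $f$, a nondeterministic random-access machine decides it with time, register indices, and register contents bounded by $f(k)$ times a polynomial, and guesses numbers only during its last $f(k)$ steps.

First list the candidates with at least $n/k$ approvers. There are at most $dk$ of them, and no other candidate can witness a violation. Compute the thresholds $\lceil\ell n/k\rceil$. For every set $T$ of at most $d$ candidates, compute the number $\nu(T)$ of voters approving all of $T$. For larger sets, $\nu(T)=0$. Store these values in nested arrays of pointers, so that a lookup takes $O(d)$ steps.

Now guess a committee $W$. For a listed candidate $c\notin W$ and a set $U\subseteq W$, the number of voters $i\in N_c$ with $A_i\cap W=U$ is
$$\sum_{U\subseteq T\subseteq W}(-1)^{|T\setminus U|}\,\nu(T\cup\{c\}).$$
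These numbers determine whether $W$ satisfies JR and EJR+. For fixed $d$, they can be computed and compared with the thresholds in a number of steps depending only on $k$. ∎

**Proof of Theorem 3.4.** Write $u_i=|A_i\cap W|$.

*Algorithms.* Fix a candidate $c$. For a committee omitting $c$, the vector $(u_i)_{i\in N}$ determines both whether JR holds and whether $c$ witnesses a violation of EJR+. Process the other candidates one at a time, recording all attainable pairs of a cardinality at most $k$ and a vector in $\{0,\dots,k\}^n$. Doing so for every $c$ gives the first bound.

For the second bound, call $U\subseteq N$ *safe* if $|N_c\cap U|<n/k$ for all $c$. Enumerate a safe set $U$, a candidate $c$, and a set $S\subseteq N_c$ with $\ell=\lfloor|S|k/n\rfloor\ge1$. There are at most $4^nm$ choices. The answer is yes exactly if, for some choice, a committee omitting $c$ has $u_i\ge1$ for all $i\notin U$ and $u_i\le\ell-1$ for all $i\in S$.

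With binary variables for the candidates and bounded variables $u_i$, this is an integer program with $n+1$ equations and coefficients in $\{-1,0,1\}$. Programs with $\rho$ such equations and arbitrary bounds on the variables can be solved in time $2^{O(\rho^2\log\rho)}$ times a polynomial (Eisenbrand and Weismantel, 2020).

*Lower bound.* Knop, Pilipczuk, and Wrochna (2020, Theorem 1) prove that, under ETH, no $2^{o(r\log r)}$-time algorithm decides whether $Hx=b$ has a nonnegative integer solution. Here $H\in\{0,1\}^{r\times\lambda}$, $b\in\mathbb N_0^r$, and $\lambda,\|b\|_\infty=O(r\log r)$. We may assume $r\ge2$ and $t=\|b\|_1\ge1$.

List $t$ copies of every column and $t$ zero vectors, for a total of $L=(\lambda+1)t$ vectors. The system is feasible exactly if some $t$ entries of the list sum to $b$. Replace each vector $a$ by $(a,\mathbf 1-a)$, and replace $b$ by $b'=(b,t\mathbf 1-b)$. This preserves the answer. The vectors now have $s=2r$ coordinates and exactly $r$ ones. The entries of $b'$ lie between $0$ and $t$ and sum to $rt$.

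Set
$$\kappa=L+1,\qquad n=4s+5,\qquad k=n\kappa,\qquad m=k+t+1 .$$
There are $s$ *row voters*, and all other voters are universal. One candidate $c^*$ is approved by everyone. Each listed vector is a candidate, approved by the row voters in its support. The remaining $F=m-L-1\ge4(s+1)\kappa$ candidates are padding.

We give row voter $i$ exactly $s\kappa+b'_i$ approvals in total. This requires between $0$ and $(s+1)\kappa\le F/4$ approvals of padding candidates. Assign these cyclically, with each row voter starting where the previous one stopped. Each padding candidate is then approved by at most $\lceil s/4\rceil<r$ row voters.

A committee omits $t+1\le\kappa$ candidates, so every row voter has $u_i\ge(s-1)\kappa$. In particular, JR always holds. A group of $j$ voters can only witness levels $\ell\le j\kappa$. Hence a violation of EJR+ involves all $s$ row voters, and their only common candidate is $c^*$.

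It follows that EJR+ fails exactly if $c^*$ is omitted and every row voter has $u_i<s\kappa$. Equivalently, $c^*$ is omitted and each row voter $i$ approves at least $b'_i$ of the other $t$ omitted candidates. These candidates have at most $r$ row approvals each, and $\sum_ib'_i=rt$. So the condition holds exactly if all of them are listed vectors and their sum is $b'$.

Since $n=8r+5$ and $m=r^{O(1)}$, the lower bound follows. ∎

### B.2 Proofs for Distant Committees and Prescribed Candidates

**Proof of Theorem 3.5.** Take a coverage system with $h\ge\max\{4,k'\}$ colors, and set $k=h$. Apply Lemma A.4 with one full block and $k-2$ blocks that have the single constraint $((X_1,\dots,X_h),0)$. Call the guards of the latter blocks *color guards*.

If a proportional committee omits a color guard, then it meets all $k$ colors. It thus contains no guard, and the full block forces it to be a solution. If a proportional committee contains all color guards, then it has at most $2<h$ members in $X$, so it contains a guard of the full block. The proportional committees are therefore exactly

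1. the solutions, and
2. the committees containing all color guards and at least one guard of the full block.

Two committees of the second kind have distance at most $2$. If the system has a single constraint, their distance is at most $1$.

If a solution $Y$ exists, take the color guards, one guard of the full block, and one element of $X\setminus Y$. This proportional committee has distance $k$ from $Y$.

For $k'\ge3$, the theorem now follows from Lemmas A.2 and A.5. For $k'=2$, it follows from Observation A.1. ∎

**Proof of Theorem 3.6.** Take a coverage system with $h$ colors, and set $k=h+p$. Apply Lemma A.4 with $k-1$ full blocks and a set $C'$ of $p$ further candidates.

A committee $W\supseteq C'$ has only $h\le k-2$ other members, so some block has no elected guard. Hence $W$ is proportional exactly if $W\setminus C'$ is a solution. Lemmas A.2 and A.5 complete the proof. ∎

### B.3 Proofs for Counting

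**Proof of Theorem 3.7.** Take a coverage system with $h\ge6/\varepsilon$ colors. Let $m_0$ be the number of candidates in its election from the proof of Theorem 3.5. Put $a=\lceil2/\varepsilon\rceil$ and $K=m_0^a$.

Replace every element of $X$ by $K$ copies that have the same color and belong to the same listed sets. Build the election for this new system. It has $k=h$ and $m\le m_0K=K^{1+1/a}$. For fixed $\varepsilon$, the construction takes polynomial time.

There are at most $m^2$ proportional committees of the second kind. If the original system has no solution, then $J\le m^2$, and every color guard has prevalence $1$. If it has a solution, then
$$J\ge K^k\ge m^{(1-\varepsilon/2)k}\ge m^{(1-\varepsilon)k+3}.$$
In this case, a color guard has prevalence at most $m^2/J\le1/m\le\varepsilon/6$.

Either task distinguishes the two cases. Observation A.1 gives NP-hardness, and Lemma A.2 gives W[3]-hardness. ∎

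**Proof of Theorem 3.8.** *Algorithm.* For $U\subseteq N$, let $g(U)$ count the committees that contain $C'$ and whose set of uncovered voters is exactly $U$. Let $C_U=\{c:N_c\cap U=\emptyset\}$. Then
$$\sum_{U'\supseteq U}g(U')=\begin{cases}\dbinom{|C_U|-|C'|}{k-|C'|}&\text{if }C'\subseteq C_U,\\[2mm]0&\text{otherwise.}\end{cases}$$
Tabulate the right-hand side for all $U$. For $i=1,\dots,n$ in turn, and for each $U$ not containing $i$, subtract the entry for $U\cup\{i\}$ from the entry for $U$. This Möbius inversion yields $g$ after $O(n2^n)$ operations on integers with $O(m)$ bits. The answer is the sum of $g(U)$ over all $U$ with $|N_c\cap U|<n/k$ for every $c$.

*Lower bound.* Cygan et al. (2016) prove that, under SETH, the parity of the number of set covers of an $n$-element universe cannot be computed in time $(2-\varepsilon)^n$ times a polynomial. Take a family of $\mu$ subsets of $[n]$. We may assume that their union is $[n]$. Let $s_j$ be the number of covers with exactly $j$ sets.

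Let the elements be the voters. Each set becomes a candidate approved by its elements, and we add $n$ candidates approved by nobody. For $t=0,\dots,\mu$, let $J_t$ be the number of JR committees for $k=n+t$. Since $n/k\le1$, JR holds exactly if all voters are covered. Therefore
$$J_t=\sum_js_j\binom n{n+t-j}=s_t+\sum_{j>t}s_j\binom n{j-t}.$$
From $J_\mu,\dots,J_0$ we recover $s_\mu,\dots,s_0$ in this order, and hence the number of set covers. All $\mu+1$ elections have exactly $n$ voters, which proves the bound. ∎
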